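# Firmly Nonexpansive Resolvents for an Equilibrium Problem in a Banach Space without 2-Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we study when the duality mapping of a reflexive Banach space $E$ can be replaced by a continuous mapping of linear growth so that the resolvents of all equilibrium problems satisfying the Blum–Oettli conditions are firmly nonexpansive from $E^*$ into $E$. If the new mapping is a gradient, $E$ must have an equivalent 2-uniformly convex norm. We prove that this restriction fails in general: for every $q\in[2,\infty)$, such a mapping exists on a separable reflexive space which has no equivalent $q$-uniformly convex norm. We also characterize the separable reflexive spaces which carry such a mapping by an inequality for finite sets of points. As applications, we obtain a strong convergence theorem by a shrinking projection method and the rate $n^{-1/2}$ for Lipschitz equilibrium problems on bounded sets given by $n$ samples. On the spaces we construct, no deterministic subgradient method attains this rate.

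**Key words and phrases:** *Banach space, equilibrium problem, resolvent, inverse-strongly monotone mapping, uniform convexity, shrinking projection method.*

**Math. Subj. Class.:** *47H05, 47H09, 47J25, 46B20.*

## 1 Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$ and let $C$ be a nonempty closed convex subset of $E$. Given $f:C\times C\to\mathbb R$, we write $EP(f)$ for the solution set of the equilibrium problem, that is, the set of $z\in C$ with $f(z,y)\ge0$ for all $y\in C$. When $f(x,y)=\langle y-x,Ax\rangle$ for some $A:C\to E^*$, we write $VI(C,A)$ instead. For $\alpha>0$, the mapping $A$ is $\alpha$-inverse-strongly monotone if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$

In a Hilbert space, Shinzato and Takahashi [18] used the shrinking projection method of Takahashi, Takeuchi and Kubota [20] to solve an equilibrium problem, a variational inequality and a fixed point problem simultaneously. Their proof depends on the firm nonexpansiveness
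$$\|T_ru-T_rv\|^2\le\langle T_ru-T_rv,u-v\rangle\tag{1.1}$$
of the resolvents $T_r$ of $f$, and of metric projections; see [8].

To define resolvents in a Banach space, one chooses a mapping $D:E\to E^*$. For $u\in E^*$ and $r>0$, $T_ru$ is then the point $z\in C$ such that
$$f(z,y)+\frac1r\langle y-z,Dz-u\rangle\ge0\qquad(y\in C).\tag{1.2}$$
Alber [1] and Takahashi and Zembayashi [21] took the duality mapping $J$ for $D$. Gradients of other convex functions are also common, and Bauschke, Wang and Yao [5] studied resolvents with respect to general monotone mappings.

Taking $C=E$ and $f=0$, we see that (1.1) forces

(D1) $\langle x-y,Dx-Dy\rangle\ge\|x-y\|^2$ for all $x,y\in E$.

A substitute for $J$ should also have the same growth as $J$:

(D2) there exists $K>0$ such that $\|Dx\|\le K\|x\|$ for all $x\in E$.

We call a continuous mapping with (D1) and (D2) a *firm regularizer*. By Xu [22], a multiple of $J$ satisfies (D1) exactly when $E$ is 2-uniformly convex. This has become a standard assumption in the study of inverse-strongly monotone mappings in Banach spaces; see Iiduka and Takahashi [9]. The following theorem shows that other gradients give nothing more, up to a change of norm.

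**Theorem 1.1** (Borwein, Guirao, Hájek and Vanderwerff [7])**.** *A Banach space carries a real-valued uniformly convex function bounded above by $\|\cdot\|^2$ if and only if it has an equivalent 2-uniformly convex norm.*

It is therefore natural to expect that 2-uniform convexity marks the limit of the theory based on (1.1).

In this paper, we show that this is false. For every $q\in[2,\infty)$, we construct a separable reflexive space which has a firm regularizer but no equivalent $q$-uniformly convex norm (Theorem 4.1). The regularizer comes from a fractional power of $I-S$, where $S$ is a nonlinear nonexpansive mapping in a Hilbert space. We also characterize the separable reflexive spaces which have a firm regularizer (Theorem 3.2).

Using these results, we obtain three applications. The first is a strong convergence theorem for a Banach space form of the problem in [18]. The other two concern Lipschitz convex minimization on the unit balls of our spaces. There, $n$ sampled functions give an error $O(n^{-1/2})$, as in a Hilbert space, whereas any deterministic method using $n$ subgradients has worst-case error at least of order $n^{-1/q}$.

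## 2 Preliminaries

For $q\ge2$, a norm is $q$-uniformly convex if its modulus of convexity satisfies $\delta(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. In this case, with $1/q+1/q'=1$, there is $L>0$ such that the dual norm satisfies
$$\tfrac12\bigl(\|u+d\|^{q'}+\|u-d\|^{q'}\bigr)\le\|u\|^{q'}+L\|d\|^{q'}\tag{2.1}$$
for all $u,d\in E^*$; see [14, 22].

We use the following classical facts; see [13, 16].

**Lemma 2.1.** *Let $E$ be reflexive.*

*(1) A continuous monotone mapping of $E$ into $E^*$ is maximal monotone, and so is its sum with any maximal monotone operator.*

*(2) A maximal monotone operator has range $E^*$ if there are $c>0$ and a point $(x_0,u_0)$ of its graph such that $\langle x-x_0,u-u_0\rangle\ge c\|x-x_0\|^2$ for every point $(x,u)$ of its graph.*

We consider bifunctions satisfying the conditions of Blum and Oettli [6]: for all $x,y,z\in C$,

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

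(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([2, 6, 21])**.** *Let $E$ be reflexive and let $f$ satisfy (A1)–(A4). Then*
$$EP(f)=\{z\in C:f(y,z)\le0\text{ for all }y\in C\}.$$
*Further, the operator given by*
$$A_fx=\{u\in E^*:f(x,y)\ge\langle y-x,u\rangle\text{ for all }y\in C\}$$
*for $x\in C$, and by $A_fx=\emptyset$ for $x\notin C$, is maximal monotone.*

The second assertion is usually stated for a smooth and strictly convex norm. Every reflexive space has such an equivalent norm, and the assertion does not depend on the norm.

## 3 Firmly nonexpansive resolvents

In this section, we first show that a firm regularizer gives (1.1) for every bifunction satisfying (A1)–(A4).

**Lemma 3.1.** *Let $D$ be a firm regularizer on a reflexive space $E$, let $f$ satisfy (A1)–(A4) and let $r>0$. Then (1.2) has a unique solution $z=T_ru$ for every $u\in E^*$, and (1.1) holds. Moreover, $z\in EP(f)$ if and only if $T_r(Dz)=z$.*

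*Proof.* Condition (1.2) says that $u\in Dz+rA_fz$. By (D1) and Lemmas 2.1 and 2.2, the operator $D+rA_f$ has range $E^*$. If $u\in(D+rA_f)z$ and $v\in(D+rA_f)w$, then $\langle z-w,u-v\rangle\ge\|z-w\|^2$. This gives uniqueness and (1.1). The last assertion follows from (1.2). $\square$

For $f=0$, we denote $T_r$ by $\Pi_C$. Thus $z=\Pi_Cu$ is the point of $C$ satisfying
$$\langle y-z,Dz-u\rangle\ge0\qquad(y\in C).\tag{3.1}$$

**Theorem 3.2.** *For a separable reflexive Banach space $E$, the following are equivalent.*

*(a) $E$ has a firm regularizer.*

*(b) There are an inverse-strongly monotone mapping $B:E^*\to E$ and $c>0$ such that $\langle Bu,u\rangle\ge c\|u\|^2$ for all $u\in E^*$.*

*(c) There is $K>0$ such that, for all $x_1,\dots,x_n\in E$ and all numbers $w_{ij}=w_{ji}\ge0$,*
$$\sum_{i<j}w_{ij}\|x_i-x_j\|^2\le K\sum_i\|x_i\|\,\Bigl\|\sum_jw_{ij}(x_i-x_j)\Bigr\|.\tag{3.2}$$

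*Proof.* For all $u_1,\dots,u_n\in E^*$, we have
$$\sum_{i<j}w_{ij}\langle x_i-x_j,u_i-u_j\rangle=\sum_i\Bigl\langle\sum_jw_{ij}(x_i-x_j),u_i\Bigr\rangle.\tag{3.3}$$
Putting $u_i=Dx_i$, we see that (a) implies (c).

Next we show that (c) implies (b). Fix $x_1,\dots,x_n$ and consider
$$\sum_{i<j}w_{ij}\bigl(\langle x_i-x_j,u_i-u_j\rangle-\|x_i-x_j\|^2\bigr),$$
where $(w_{ij})_{i<j}$ is a probability vector and $\|u_i\|\le K\|x_i\|$. By (3.2) and (3.3), its maximum over $(u_i)$ is nonnegative for each $(w_{ij})$. By the minimax theorem, one choice of $(u_i)$ makes it nonnegative for all $(w_{ij})$. The product over $x\in E$ of the balls $\{u:\|u\|\le K\|x\|\}$ is compact in the product of the weak topologies. Hence there is a mapping $D_0:E\to E^*$, possibly discontinuous, with (D1) and (D2).

Let $D_1$ be a maximal monotone extension of $D_0$. Take $u\in D_1x$ and $v\in D_1y$, and put $x_t=x+t(y-x)$. For $0<t<1/2$,
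$$\langle y-x,v-u\rangle\ge\langle y-x,D_0x_{1-t}-D_0x_t\rangle\ge(1-2t)\|y-x\|^2.$$
Also, $\langle h,u\rangle\le\langle h,D_0(x+th)\rangle\le K\|h\|\|x+th\|$ for all $h\in E$. Letting $t\downarrow0$, we get $\langle y-x,v-u\rangle\ge\|y-x\|^2$ and $\|u\|\le K\|x\|$. By Lemma 2.1, $B=D_1^{-1}$ is defined on all of $E^*$. It is single-valued and 1-inverse-strongly monotone, and $\langle Bu,u\rangle\ge\|Bu\|^2\ge K^{-2}\|u\|^2$.

Finally, we show that (b) implies (a). After scaling, $B$ is 1-inverse-strongly monotone, and hence nonexpansive. Since $\langle B(tu),u\rangle\ge0$ for all $u$ and $t>0$, we have $B0=0$. Let $\{a_n\}$ be dense in $E^*$ with $a_1=0$, and put
$$\tilde Bu=\sum_{n=1}^\infty2^{-n}\bigl(B(u-a_n)-B(-a_n)\bigr).$$
The series converges, $\tilde B0=0$, and $\tilde B$ is 1-inverse-strongly monotone by the convexity of $\|\cdot\|^2$. Every summand is monotone. So, for each $n$,
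$$\begin{aligned}
2^n\langle\tilde Bv-\tilde Bu,v-u\rangle&\ge\langle B(v-a_n)-B(u-a_n),v-u\rangle\\
&\ge\langle B(v-u),v-u\rangle-2\|u-a_n\|\|v-u\|.
\end{aligned}$$
The case $u=0$, $n=1$ and Lemma 2.1 show that $\tilde B$ is onto. We also obtain
$$c\|v-u\|\le2^n\|\tilde Bv-\tilde Bu\|+2\|u-a_n\|.$$
Since $\{a_n\}$ is dense, $\tilde B$ is injective and its inverse is continuous. Moreover, $\|v\|\le(2/c)\|\tilde Bv\|$. Therefore $\tilde B^{-1}$ is a firm regularizer. $\square$

**Remark 3.3.** Apply (3.2) to the $2^m$ points $\pm y_1\pm\dots\pm y_m$, with weight 1 on the edges of this cube. We find that $\sum_i\|y_i\|^2$ is at most $K$ times the average of $\|\pm y_1\pm\dots\pm y_m\|^2$. Thus a space with a firm regularizer has cotype 2. In particular, $\ell^p$ has no firm regularizer for $2<p<\infty$.

Inequality (3.2) concerns reversible Markov chains, as do the Markov type and cotype of Ball [4]. For the recent theorem that nontrivial Markov type implies superreflexivity, see [12].

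## 4 Existence theorem

In this section, we prove our main result.

**Theorem 4.1.** *For every $q\in[2,\infty)$, there is a separable reflexive Banach space $E$ which has a firm regularizer but no equivalent $q$-uniformly convex norm.*

The norm used below is a weighted variant of the James tree norm [10]. Spaces of cotype 2 with poor moduli of convexity go back to Pisier [15]. The operator (4.3) is modelled on Balakrishnan's formula [3] for fractional powers of linear operators.

Fix $\beta\in(0,1)$. We write $s\lesssim t$ if $s\le ct$ for a constant $c$ depending only on $\beta$.

Let $N\ge1$ and $b\ge2$ be integers. Let $V$ be the rooted tree whose vertices have depths $0,1,\dots,2^N-1$, and in which each vertex of depth less than $2^N-1$ has $b$ children. We give $H=\mathbb R^V$ the Euclidean inner product, the Euclidean norm $\|\cdot\|_2$ and the pointwise order. The unit vectors are denoted by $e_v$. A *segment* is a sequence $P=(v_0,\dots,v_{m-1})$ in which $v_{j+1}$ is a child of $v_j$. We put $u(P)=\sum_{v\in P}u(v)$.

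For $0\le i\le N$, an *$i$-block* consists of a vertex whose depth is divisible by $2^i$, called its top, and all descendants at distance less than $2^i$ from it. The $i$-blocks form a partition of $V$. A segment in an $i$-block is *full* if it has $2^i$ vertices. Every full segment contains the top. Define
$$[u]_i=\Bigl(\sum_Q\max_Pu(P)^2\Bigr)^{1/2},\qquad\|u\|_*=\Bigl(\sum_{i=0}^N2^{-\beta i}[u]_i^2\Bigr)^{1/2},$$
where $Q$ runs over the $i$-blocks and $P$ over the full segments of $Q$. We put $[u]_i=0$ for $i>N$.

Since $[u]_0=\|u\|_2$, the function $\|\cdot\|_*$ is a norm. Let $E_{N,b}$ be $H$ with the norm
$$\|x\|=\max\{\langle x,u\rangle:\|u\|_*\le1\}.$$
Its dual norm is $\|\cdot\|_*$. For every vertex $v$ and every segment $P$ from the root to a leaf, we have
$$\|e_v\|_*\lesssim1,\qquad|u(P)|\le2^{\beta N/2}\|u\|_*.\tag{4.1}$$

Define $S:H\to H$ by
$$(Sx)(v)=\max\{x(w):w\text{ is a child of }v\},$$
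with $(Sx)(v)=0$ if $v$ is a leaf. Different vertices have different children, so $S$ is nonexpansive for $\|\cdot\|_2$. Hence $M=I-S$ is monotone, and its resolvents $R_k=(I+2^kM)^{-1}$, $k\ge0$, are nonexpansive for $\|\cdot\|_2$.

With $\theta=2^k/(1+2^k)$, the equation $y=R_kx$ means $y=(1-\theta)x+\theta Sy$. Induction from the leaves gives
$$(R_kx)(v)=(1-\theta)\max\sum_j\theta^jx(v_j),\tag{4.2}$$
where the maximum is over all segments $(v_0,v_1,\dots)$ from $v$ to a leaf. Thus $R_k$ is order preserving and subadditive, $R_k0=0$, and $R_kx\to0$ as $k\to\infty$. Put
$$Gx=\sum_{k=0}^\infty2^{\beta k}MR_kx=\sum_{k=0}^\infty2^{(\beta-1)k}(x-R_kx).\tag{4.3}$$
Since $\beta<1$, the series converges and $G$ is continuous.

For $z\ge0$, we write $z_k=R_kz\ge0$ and define $\varepsilon_k\ge0$ by
$$\varepsilon_k^2=\langle z,Mz_k\rangle=2^k\|Mz_k\|_2^2+\langle z_k,Mz_k\rangle.\tag{4.4}$$
Both terms on the right are nonnegative, and
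$$\langle z,Gz\rangle=\sum_{k=0}^\infty2^{\beta k}\varepsilon_k^2.\tag{4.5}$$

For $\varphi\ge0$ and a segment $P=(v_0,\dots,v_{m-1})$, put
$$\nu(\varphi,P)=\max_P\varphi+\sum_{j=0}^{m-2}|\varphi(v_{j+1})-\varphi(v_j)|.$$

**Lemma 4.2.** *Let $z\ge0$ and $k\ge0$, and let $\varphi$ be the positive part or the negative part of $z_k-z_{k+1}$. Then there is a partition $\mathcal P$ of $V$ into segments with at most $2^k$ vertices such that*
$$\sum_{P\in\mathcal P}\nu(\varphi,P)^2\lesssim\varepsilon_k^2+\varepsilon_{k+1}^2.$$

*Proof.* Put $d=2^k$ and $g=|Mz_k|+|Mz_{k+1}|$, with pointwise absolute values. By (4.4), $d\|g\|_2^2\le2(\varepsilon_k^2+\varepsilon_{k+1}^2)$. We have
$$z_k-z_{k+1}=2dMz_{k+1}-dMz_k=(Sz_k-Sz_{k+1})+(Mz_k-Mz_{k+1}).$$
Since $Sx-Sy\le S((x-y)^+)$ for all $x,y\in H$, it follows that
$$\varphi\le2dg,\qquad\varphi\le S\varphi+g.$$

Join each vertex other than a leaf to one child at which $\varphi$ is largest. This divides $V$ into segments ending at leaves. Let $\varphi_0,\varphi_1,\dots$ and $g_0,g_1,\dots$ be the values of $\varphi$ and $g$ along one of them, continued by zeros. Then
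$$\varphi_j\le2dg_j,\qquad\varphi_j\le\varphi_{j+1}+g_j\qquad(j\ge0).$$
Cut this segment into pieces $P_t$ with indices in $I_t=[td,(t+1)d)$, and put $s_t=\sum_{j\in I_t\cup I_{t+1}}g_j$.

For $j\in I_t$ and $l\in I_{t+1}$, we have $\varphi_j\le\varphi_l+s_t\le2dg_l+s_t$. Averaging over $l$, we get $\varphi_j\le3s_t$. Further,
$$|\varphi_{j+1}-\varphi_j|\le(\varphi_{j+1}-\varphi_j)+2g_j.$$
Hence $\nu(\varphi,P_t)\le8s_t$. By the Cauchy–Schwarz inequality, $\sum_ts_t^2\le4d\sum_jg_j^2$. Let $\mathcal P$ consist of all the nonempty pieces of all these segments. Summing, we obtain the result. $\square$

**Lemma 4.3.** *For all $x,y\in H$, we have $\|x-y\|^2\lesssim\langle x-y,Gx-Gy\rangle$.*

*Proof.* We first show that
$$\|z\|^2\lesssim\langle z,Gz\rangle\qquad(z\ge0).\tag{4.6}$$
Let $u\in H$, and let $k$, $\varphi$ and $\mathcal P$ be as in Lemma 4.2. By summation by parts, each $P\in\mathcal P$ has an initial subsegment $P'$ such that
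$$\Bigl|\sum_{v\in P}\varphi(v)u(v)\Bigr|\le\nu(\varphi,P)\,|u(P')|.$$
The depths of the vertices of $P'$ form an interval of at most $2^k$ integers. This interval is a disjoint union of dyadic intervals, with at most two of each length $2^i$, $i\le\min\{k,N\}$. The part of $P'$ corresponding to a dyadic interval of length $2^i$ is a full segment of an $i$-block. Disjoint full segments of this length lie in different $i$-blocks. Therefore
$$\Bigl(\sum_{P\in\mathcal P}u(P')^2\Bigr)^{1/2}\le\sqrt2\sum_{i\le k}[u]_i.$$
Applying this to both choices of $\varphi$, we get
$$|\langle z_k-z_{k+1},u\rangle|\lesssim(\varepsilon_k+\varepsilon_{k+1})\sum_{i\le k}[u]_i.$$
We also have $|\langle z-z_0,u\rangle|=|\langle Mz_0,u\rangle|\le\varepsilon_0[u]_0$. Since $z_k\to0$, it follows that
$$|\langle z,u\rangle|\lesssim\sum_{0\le i\le k}\varepsilon_k[u]_i=\sum_{0\le i\le k}2^{-\beta(k-i)/2}\bigl(2^{\beta k/2}\varepsilon_k\bigr)\bigl(2^{-\beta i/2}[u]_i\bigr).$$
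By Young's convolution inequality and (4.5), the last sum is $\lesssim\langle z,Gz\rangle^{1/2}\|u\|_*$. This proves (4.6).

Now put $h=x-y$. Since $R_k$ is subadditive and order preserving,
$$R_kx-R_ky\le R_kh^+,\qquad R_ky-R_kx\le R_kh^-.$$
Hence
$$\langle h,R_kx-R_ky\rangle\le\langle h^+,R_kh^+\rangle+\langle h^-,R_kh^-\rangle.$$
From (4.3) and $\|h\|_2^2=\|h^+\|_2^2+\|h^-\|_2^2$, we obtain
$$\langle h,Gx-Gy\rangle\ge\langle h^+,Gh^+\rangle+\langle h^-,Gh^-\rangle.$$
The result follows from (4.6) and $\|h\|\le\|h^+\|+\|h^-\|$. $\square$

Let $[u]_i^+$ be defined like $[u]_i$, with $\max\{u(P),0\}$ in place of $u(P)$. This functional is order preserving and sublinear. The next estimate is one-sided, and this is all we shall need.

**Lemma 4.4.** *For all $z\ge0$, we have $\sum_{i=0}^N2^{-\beta i}([Gz]_i^+)^2\lesssim\langle z,Gz\rangle$.*

*Proof.* Fix $i\le N$ and put $m=2^i$. For $k\ge i$, we have from (4.4) that
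$$[Mz_k]_i^+\le\sqrt m\,\|Mz_k\|_2\le2^{(i-k)/2}\varepsilon_k.\tag{4.7}$$
Let us show that, for $k<i$,
$$[Mz_k]_i^+\lesssim\sum_{l=k}^i\varepsilon_l.\tag{4.8}$$

For each vertex other than a leaf, select one child at which $z_i$ is largest. Let $W$ be the set of vertices which are not selected. Then
$$\sum_{w\in W}z_i(w)^2=\|z_i\|_2^2-\|Sz_i\|_2^2\le2\langle z_i,Mz_i\rangle\le2\varepsilon_i^2.\tag{4.9}$$

Let $P=(v_0,\dots,v_{m-1})$ be a full segment of an $i$-block $Q$. Let $j$ be the least index such that $j=m-1$ or $v_{j+1}\in W$. For $l<m-1$ we have $(Mz_k)(v_l)\le z_k(v_l)-z_k(v_{l+1})$. Since $z_k\ge0$, we also have $(Mz_k)(v_{m-1})\le z_k(v_{m-1})$. Summing separately over $l<j$ and $l>j$, we get
$$(Mz_k)(P)\le z_k(v_0)-z_k(v_j)+(Mz_k)(v_j)+z_k(v_{j+1}),$$
where the last term is omitted if $j=m-1$. On the other hand, $v_1,\dots,v_j$ are selected vertices, so
$$z_i(v_0)-z_i(v_j)=\sum_{l<j}(Mz_i)(v_l).$$
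Write $\|\cdot\|_Q$ for the Euclidean norm of the restriction to $Q$, and put $\mu_Q=\max_Q|z_k-z_i|$. The last two formulas give
$$(Mz_k)(P)\le\sqrt m\,\|Mz_i\|_Q+\|Mz_k\|_Q+\|1_Wz_i\|_Q+3\mu_Q.$$
The right side does not depend on $P$. So, by (4.4) and (4.9),
$$[Mz_k]_i^+\le(1+\sqrt2)\varepsilon_i+\varepsilon_k+3\Bigl(\sum_Q\mu_Q^2\Bigr)^{1/2}.$$
For $l<i$, a segment with at most $2^l$ vertices meets at most two $i$-blocks. Hence Lemma 4.2 gives
$$\sum_Q\max_Q|z_l-z_{l+1}|^2\lesssim\varepsilon_l^2+\varepsilon_{l+1}^2.$$
Since $z_k-z_i=\sum_{l=k}^{i-1}(z_l-z_{l+1})$, we obtain (4.8).

From (4.3), (4.7) and (4.8), we have
$$[Gz]_i^+\lesssim\sum_{k\ge i}2^{\beta k+(i-k)/2}\varepsilon_k+\sum_{l\le i}2^{\beta l}\varepsilon_l.$$
With $\eta=\frac12\min\{\beta,1-\beta\}>0$, this yields
$$2^{-\beta i/2}[Gz]_i^+\lesssim\sum_{k=0}^\infty2^{-\eta|k-i|}\,2^{\beta k/2}\varepsilon_k.$$
Young's convolution inequality and (4.5) complete the proof. $\square$

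**Lemma 4.5.** *There is $B_{N,b}:H\to H$ with $B_{N,b}0=0$ such that, for all $u,v\in H$,*
$$\|B_{N,b}u-B_{N,b}v\|^2\lesssim\langle B_{N,b}u-B_{N,b}v,u-v\rangle,\qquad\|u\|_*^2\lesssim\langle B_{N,b}u,u\rangle.$$

*Proof.* The mapping $G$ is continuous and, by Lemma 4.3, strongly monotone. So the variational inequality for $G-u$ on the positive cone of $H$ has a unique solution $\pi(u)$. It is characterized by
$$\pi(u)\ge0,\qquad u\le G\pi(u),\qquad\langle\pi(u),u\rangle=\langle\pi(u),G\pi(u)\rangle.\tag{4.10}$$
Put $B_{N,b}u=\pi(u)-\pi(-u)$. By Lemma 4.3 and (4.10),
$$\|\pi(u)-\pi(v)\|^2\lesssim\langle\pi(u)-\pi(v),G\pi(u)-G\pi(v)\rangle\le\langle\pi(u)-\pi(v),u-v\rangle.$$
Adding the same inequality for $-u$ and $-v$, we obtain the first assertion.

By (4.10) and Lemma 4.4,
$$\sum_i2^{-\beta i}([u]_i^+)^2\le\sum_i2^{-\beta i}([G\pi(u)]_i^+)^2\lesssim\langle\pi(u),u\rangle.$$
Add the same inequality for $-u$. Since $[u]_i^2\le([u]_i^+)^2+([-u]_i^+)^2$, we obtain the second assertion. $\square$

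*Proof of Theorem 4.1.* Take $\beta=1/q$, and let $E$ be the $\ell^2$-sum of all the spaces $E_{N,b}$. Then $E$ is separable and reflexive, and $E^*$ is the $\ell^2$-sum of their duals. The constants in Lemma 4.5 do not depend on $N$ or $b$. So the mappings $B_{N,b}$, applied coordinatewise, define a mapping $B:E^*\to E$ satisfying (b) of Theorem 3.2. Thus $E$ has a firm regularizer.

Assume that $E$ has an equivalent $q$-uniformly convex norm. Put $n=2^N$. We choose a segment $P=(v_0,\dots,v_{n-1})$ from the root to a leaf, and vectors $u_0=0,u_1,\dots,u_{n-1}$ in $E_{N,2}^*$, as follows.

Given $v_j$ and $u_j$, name the two children of $v_j$ as $w$ and $w'$ in such a way that $u_j+(e_w-e_{w'})$ has new dual norm no larger than that of $u_j-(e_w-e_{w'})$. Put
$$v_{j+1}=w,\qquad u_{j+1}=u_j+e_w-e_{w'}.$$
By (2.1) and (4.1), we have $\|u_{n-1}\|_*\le L'n^{1/q'}$, where $L'$ does not depend on $N$. On the other hand, $u_{n-1}(P)=n-1$. Using (4.1) again, we get
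$$n-1\le L'n^{\beta/2+1/q'}=L'n^{1-1/(2q)}.$$
This is false for large $N$, and the theorem follows. $\square$

## 5 Applications

In this section, we give three applications. By Theorem 4.1, the first two hold in spaces which have no equivalent 2-uniformly convex norm.

First, we prove a strong convergence theorem. In a Hilbert space, the choice $D=I$ and $U=I-S$, with $S$ nonexpansive, gives the problem of [18]. Since $D$ need not be a gradient, no Bregman distance is available, and we define the sets $C_n$ directly by half-spaces.

**Theorem 5.1.** *Let $E$ be a reflexive Banach space with a firm regularizer $D$, let $C\subset E$ be closed and convex, and let $f$ satisfy (A1)–(A4). Let $A,U:C\to E^*$ be $\alpha$- and $\gamma$-inverse-strongly monotone, respectively, and suppose that $\Omega=EP(f)\cap VI(C,A)\cap U^{-1}0\ne\emptyset$. Let $x_0=x\in C$, $C_0=C$ and*
$$\begin{cases}
u_n=T_{r_n}(Dx_n),\\
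z_n=\Pi_C(Du_n-\lambda_nAu_n),\\
x_{n+1}=\Pi_{C_{n+1}}(Dx),
\end{cases}$$
*where $C_{n+1}$ is the set of all $z\in C_n$ such that*
$$\langle u_n-z,Dx_n-Du_n\rangle\ge0,\tag{5.1}$$
$$\langle z_n-z,Du_n-Dz_n\rangle\ge-\frac{\lambda_n}{4\alpha}\|u_n-z_n\|^2,\tag{5.2}$$
$$\langle z_n-z,Uz_n\rangle\ge\gamma\|Uz_n\|^2.\tag{5.3}$$
*If $\inf r_n>0$ and $0<\inf\lambda_n\le\sup\lambda_n<4\alpha$, then $\{x_n\}$ converges strongly to $\Pi_\Omega(Dx)$.*

*Proof.* Each $C_n$ is closed and convex. So is $\Omega$, by Lemma 2.2 and the identity
$$U^{-1}0=\{z\in C:\langle y-z,Uy\rangle\ge\gamma\|Uy\|^2\text{ for all }y\in C\}.$$
Let $z\in\Omega$. Then (5.1) follows from (1.2) and $f(u_n,z)\le0$, and (5.3) follows from $Uz=0$. By (3.1) and $\langle z_n-z,Az\rangle\ge0$,
$$\begin{aligned}
\langle z_n-z,Du_n-Dz_n\rangle&\ge\lambda_n\langle z_n-z,Au_n-Az\rangle\\
&\ge\lambda_n\bigl(\alpha\|Au_n-Az\|^2-\|u_n-z_n\|\|Au_n-Az\|\bigr),
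\end{aligned}$$
which gives (5.2). Thus $\{x_n\}$ is well defined and $\Omega\subset C_\infty=\bigcap_nC_n$.

Put $w=\Pi_{C_\infty}(Dx)$. By (D1) and (3.1),
$$\|x_n-w\|^2\le\langle x_n-w,Dx_n-Dw\rangle\le\langle x_n-w,Dx-Dw\rangle.$$
So $\{x_n\}$ is bounded. Each of its weak cluster points $y$ lies in $C_\infty$ and hence satisfies $\langle y-w,Dx-Dw\rangle\le0$. Therefore $x_n\to w$.

By Lemma 3.1, $\|u_n-z\|\le\|Dx_n-Dz\|$ for $z\in\Omega$. So $\{u_n\}$ is bounded, and then so is $\{z_n\}$. Using (5.1)–(5.3) with $z=w$, we obtain in turn
$$\|x_n-u_n\|^2\le\langle x_n-w,Dx_n-Du_n\rangle\to0,$$
$$\Bigl(1-\frac{\lambda_n}{4\alpha}\Bigr)\|u_n-z_n\|^2\le\langle u_n-w,Du_n-Dz_n\rangle\to0,$$
and $\gamma\|Uz_n\|\le\|z_n-w\|\to0$. Hence $Uw=0$.

Since $D$ is continuous, we have for every $y\in C$ that
$$f(y,u_n)\le\frac1{r_n}\langle y-u_n,Du_n-Dx_n\rangle\to0,$$
$$\langle y-z_n,Au_n\rangle\ge\frac1{\lambda_n}\langle y-z_n,Du_n-Dz_n\rangle\to0.$$
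By (A4), Lemma 2.2 and the continuity of $A$, we get $w\in\Omega$. Since $\Omega\subset C_\infty$, it follows from (3.1) that $w=\Pi_\Omega(Dx)$. $\square$

Next, we consider an equilibrium problem known only through samples. The proof adapts the stability argument of [17]. To avoid questions of measurability, we take a random variable with countably many values.

**Theorem 5.2.** *Let $E$ be a reflexive Banach space with a firm regularizer $D$, and let $K$ be as in (D2). Let $\rho,L>0$, and let $C$ be a nonempty closed convex subset of $\{x:\|x\|\le\rho\}$. Let $\xi$ be a random variable with countably many values. Suppose that each $f_\xi$ satisfies (A1)–(A4) and that each $f_\xi(x,\cdot)$ is $L$-Lipschitz. For independent copies $\xi_1,\dots,\xi_n$ of $\xi$, put*
$$f=\mathbb Ef_\xi,\qquad\hat f=\frac1n\sum_{i=1}^nf_{\xi_i}.$$
*Let $z=T_r0$, where $T_r$ is the resolvent of $\hat f$ and $r=(\rho/L)\sqrt{Kn/2}$. Then*
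$$\mathbb Ef(y,z)\le\rho L\sqrt{8K/n}\qquad(y\in C).$$

*Proof.* Let $z^i$ be the point obtained in place of $z$ when $\xi_i$ is replaced by another independent copy $\xi_i'$. Add the inequalities (1.2) for $z$ and $z^i$, and apply (A2) to the $n-1$ common terms. We get
$$\|z-z^i\|^2\le\langle z-z^i,Dz-Dz^i\rangle\le\frac rn\bigl(f_{\xi_i}(z,z^i)+f_{\xi_i'}(z^i,z)\bigr)\le\frac{2rL}n\|z-z^i\|.$$
The point $z^i$ has the same distribution as $z$ and is independent of $\xi_i$. Hence
$$\mathbb Ef(y,z)=\mathbb Ef_{\xi_i}(y,z^i)\le\mathbb Ef_{\xi_i}(y,z)+\frac{2rL^2}n.$$
Since $\langle z,Dz\rangle\ge0$, we also have
$$\hat f(y,z)\le-\hat f(z,y)\le\frac1r\langle y-z,Dz\rangle\le\frac{K\rho^2}r.$$
Averaging over $i$, we obtain $\mathbb Ef(y,z)\le K\rho^2/r+2rL^2/n$, which is the desired bound. $\square$

In particular, let $f_\xi(x,y)=\phi_\xi(y)-\phi_\xi(x)$, where the $\phi_\xi$ are convex and $L$-Lipschitz and $\phi=\mathbb E\phi_\xi$ is finite. Then
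$$\mathbb E\phi(z)-\min_C\phi\le\rho L\sqrt{8K/n}.$$
The guarantees of mirror descent, in contrast, are governed by the best equivalent modulus of convexity; see [19].

Finally, we show that no deterministic subgradient method attains the rate $n^{-1/2}$ on our spaces, even with exact information on $\phi$. We use the resisting oracle argument of Nemirovsky and Yudin [11].

**Theorem 5.3.** *Let $q\in[2,\infty)$, and let $C$ be the closed unit ball of the space $E$ constructed in the proof of Theorem 4.1. There is $c>0$ with the following property. Suppose that a deterministic method chooses $x_1,\dots,x_{n+1}\in C$, where $n\ge1$, using only the values and subdifferentials of a function at the previously chosen points. Then there is a 1-Lipschitz convex function $\phi$ on $E$ for which*
$$\phi(x_{n+1})-\min_C\phi\ge c\,n^{-1/q}.$$

*Proof.* Choose $m=2^N$ with $n+2\le m<2(n+2)$, and put $\delta=1/(8m^2)$. By (4.1), the coordinates of points of $C$ are uniformly bounded. So, by the pigeonhole principle, we can fix $b$ so large that the following holds in the summand $E_{N,b}$. Given at most $n+1$ points of $C$, every vertex other than a leaf has two distinct children $w,w'$ such that $|x(w)-x(w')|\le\delta$ for each of these points $x$.

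Let $v_0$ be the root. When $x_j$ has been chosen, take such children $w,w'$ of $v_{j-1}$ for the points $x_1,\dots,x_j$. Put $v_j=w$ and $d_j=e_w-e_{w'}$, and answer the method according to the function
$$\phi_j(x)=\max_{1\le l\le j}\bigl(-\langle x,d_l\rangle-3l\delta\bigr).$$
Put $\phi=\phi_{n+1}$. At $x_j$, the term with $l=j$ is at least $-(3j+1)\delta$, while each term with $l>j$ is at most $-(3j+2)\delta$. So $\phi=\phi_j$ near $x_j$, and all the answers are correct for $\phi$. Moreover,
$$\phi(x_{n+1})\ge-4m\delta\ge-\tfrac12m^{-\beta/2}.$$

Extend $(v_0,\dots,v_{n+1})$ to a segment $P$ ending at a leaf. By (4.1), the point $y=m^{-\beta/2}1_P$ belongs to $C$. Since $\langle y,d_l\rangle=m^{-\beta/2}$ for all $l$, we have $\phi(y)\le-m^{-\beta/2}$. Therefore
$$\phi(x_{n+1})-\min_C\phi\ge\tfrac12m^{-\beta/2}\ge\tfrac12(6n)^{-1/q}.$$
By (4.1), $\phi$ has a Lipschitz constant depending only on $q$. Dividing $\phi$ and all the answers by this constant from the start, we obtain the result. $\square$
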